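# A Dichotomy for the Basis Families of Kolmogorov-Arnold Networks: Lipschitz Universality, or Size-Independent Generalization on Latent-Variable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lipschitz complexity of a Kolmogorov-Arnold Network (KAN) has two factors. The first is a product $\Pi$ of layerwise Lipschitz bounds. The second is built from mixed weight norms and grows with width and depth. We ask when the first factor alone restricts the hypothesis space. The answer depends on the *chord defect* of the basis family, which measures the squared distance lost in passing through it. For networks with biases and an affine input layer, every Lipschitz family falls into exactly one of two cases. If the defect is not doubling, networks with $\Pi\le1$ approximate every 1-Lipschitz map on compact sets, and uniform convergence on the normalized $d$-dimensional hypercube requires exponentially many samples. If the defect is doubling, then for fixed $\Pi$ and fixed accuracy, polynomially many samples suffice, simultaneously for all widths and depths. This upper bound extends to inputs generated from independent latent variables with bounded total influence. The first case includes ReLU and linear splines. The second includes tanh, cubic B-splines, Gaussian radial bases and Fourier bases. For tanh, we also prove that the degree of the polynomial must grow with $\Pi$, and that no distribution-free polynomial bound exists.

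## 1 Introduction

KANs [Liu et al., 2025] apply a family $\Sigma$ of univariate functions to each coordinate and combine the results linearly. Li et al. [2025] ask how their hypothesis space can be restricted, and propose the Lipschitz complexity

$$\Big(\|\Sigma\|_{\rm Lip}^L\prod_l\|\mathbf W_l\|_\sigma\Big)\Big(\sum_l\|\mathbf W_l^T\|_{2,2,1}^{2/3}\Big)^{3/2}.$$

They address the first factor with Lip layers and the second with a weight penalty. Their experiments suggest that the internal structure of $\Sigma$ affects generalization, although this measure sees $\Sigma$ only through a Lipschitz norm.

The second factor carries the dependence on network size. For unit spectral norms it is at least $L^{3/2}$, and it can be linear in the width. For ReLU it cannot simply be dropped: networks with spectral norms at most one approximate every 1-Lipschitz map [Goujon, 2026; Murari et al., 2026], so they inherit the curse of dimensionality. Smoothness is not an obvious remedy. A bound on the product allows one layer to be large and the next small, which makes a smooth activation arbitrarily sharp.

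We show that the basis family nevertheless decides the matter, and we identify the deciding property. Our upper bound uses a *signed* coupling between the sample and the population. Its transport cost can be much smaller than that of any true coupling, yet networks over a doubling family obey the transport inequality for it.

**Contributions.**

- **Generalization from the product alone.** For doubling families and latent-variable inputs (Assumption 1), we bound the generalization gap with no dependence on width, depth or any other weight norm (Theorem 4.4). On the normalized hypercube, accuracy $\varepsilon$ requires at most $d^{\mathrm{poly}(\Pi/\varepsilon)}$ samples.
- **Classification of all families.** With biases and an affine input layer, networks with $\Pi\le1$ are universal among 1-Lipschitz maps if and only if the family is not doubling (Theorem 5.1). In that case the hypercube requires $e^{\Omega(d)}$ samples.
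- **Lower bounds for tanh.** The logarithmic rate in Theorem 4.4 is optimal up to its exponent for $n\le e^{\sqrt d/8}/2$. Without a distributional assumption, $d^{\Omega(\log d)}$ samples can be necessary (Theorem 6.1).

## 2 Related works

### 2.1 Generalization of Deep Models

Spectrally normalized bounds combine a product of spectral norms with a second norm [Bartlett et al., 2017]. Size-independent bounds assume stronger constraints, such as Frobenius norms [Golowich et al., 2018; Magen and Shamir, 2023]. Golowich et al. also note that the spectral product alone gives the bound for all Lipschitz functions, whose sample size is exponential in the dimension.

The closest result is due to Vardi et al. [2022]. For one hidden layer, they show that spectral norm control gives width-independent bounds for sufficiently regular entire activations, but not for ReLU. Their upper bounds are distribution-free. Ours needs a distributional assumption, but is uniform over depth and comes with an exact criterion on the activation.

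### 2.2 KANs and Lipschitz-Constrained Networks

Zhang and Zhou [2024] and Li et al. [2025] obtain KAN bounds by layerwise covering. Both multiply a Lipschitz product by coefficient norms.

The expressivity of norm-constrained networks was studied by Anil et al. [2019] and Neumayer et al. [2023]. Goujon [2026] proved Euclidean universality for ReLU. Murari et al. [2026] proved it for classes with suitable closure properties that approximate the absolute value. We determine which basis families are universal when the product of the norms is constrained. The averaging step in our Lemma 4.1(b) is theirs, and it also appears in quantum algorithms [Belovs et al., 2024].

## 3 Notations and Preliminaries

We write $|\cdot|$ for the Euclidean norm of a vector and for the length of an interval, and $\|\cdot\|_\sigma$ for the spectral norm. For an i.i.d. sample of size $n$, the symbols $P_n$ and $P$ denote empirical and population means. For a function $u$ and a pair of points, $\Delta u=u(x)-u(x')$. The uniform distribution on $\{\pm d^{-1/2}\}^d$ is denoted by $\mathcal U_d$.

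**Basis families.** A basis family is a nonconstant Lipschitz curve $\Sigma=(\sigma_1,\dots,\sigma_G):\mathbb R\to\mathbb R^G$. Its Lipschitz constant is $\rho$, and we put $\gamma=\Sigma/\rho$. Applied coordinatewise, $\Sigma$ maps $\mathbb R^j$ to $\mathbb R^{jG}$. Note that $\rho\le(\sum_k\|\sigma_k\|_{\rm Lip}^2)^{1/2}=\|\Sigma\|_{\rm Lip}$.

## 4 Generalization Analysis

We first describe what a bound on the Lipschitz product means on a finite set. We then state the assumptions and derive the generalization bound. Proofs are in Appendix B.

### 4.1 Reformulation of KANs

**Definition 4.1 (Lipschitz Product).** A network is a map

$$F=A_L\circ\Sigma\circ A_{L-1}\circ\dots\circ\Sigma\circ A_0,\qquad A_l(v)=W_lv+b_l .$$

Its Lipschitz product is $\Pi(F)=\rho^L\prod_{l=0}^L\|W_l\|_\sigma$. For $\Pi>0$, the class $\mathcal H_\Pi$ consists of all networks with $\Pi(F)\le\Pi$, of any finite depth and widths.

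The KANs of Li et al. have $A_0=\mathrm{id}$ and no biases, with weight tensors flattened to matrices. MLPs are the case $G=1$. We study the uniform deviation

$$\mathcal G_n(\Pi)=\mathbb E\sup_{F\in\mathcal H_\Pi,\ F\text{ scalar}}|P_nF-PF|=\Pi\,\mathcal G_n(1).$$

**Definition 4.2 (Chord Defect).** The chord defect of a 1-Lipschitz curve $\gamma$ is

$$S(a,b)=(a-b)^2-|\gamma(a)-\gamma(b)|^2\ge0 .$$

For an interval $I$ with endpoints $a,b$, write $S(I)=S(a,b)$. The defect is *$K$-doubling* if

$$S(J)\le K\,S(I)\quad\text{for all bounded intervals } I\subset J\text{ with }|J|\le2|I|.$$

A family $\Sigma$ is *doubling* if the defect of $\Sigma/\rho$ is $K$-doubling for some $K$.

We always take $K\ge4$. Then $(a-b)^2$, which is the defect of a constant curve, is also $K$-doubling.

For finite $X\subset\mathbb R^d$, let $\mathcal C(X)$ be the convex cone generated by the kernels $(\Delta u)^2$ and $S(u(x),u(x'))$, over all $u:X\to\mathbb R$. It lies in the space of symmetric kernels with zero diagonal.

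**Lemma 4.1.** Let $X\subset\mathbb R^d$ be finite.

(a) If $F\in\mathcal H_\Pi$, then $\Pi^2|\Delta x|^2-|\Delta F|^2\in\mathcal C(X)$.

(b) If $f:X\to\mathbb R^k$ satisfies $\Pi^2|\Delta x|^2-|\Delta f|^2\in\mathcal C(X)$, then $f$ is a limit on $X$ of networks in $\mathcal H_\Pi$.

### 4.2 Assumptions

**Assumption 1 (Latent Variables).** The input $x$ can be coupled with a vector $z$ of $m$ independent discrete variables, each of whose values has probability at least $1/q$, where $q\ge2$. For some map $\Phi$,

$$\mathbb E|x-\Phi(z)|^2\le\tau^2,\qquad \sum_{j=1}^m\mathbb E\big|\Phi(z)-\mathbb E[\Phi(z)\mid z_{-j}]\big|^2\le\mathcal I .$$

Here $z_{-j}$ omits the $j$-th variable, and the sum is the total influence of $\Phi$. The learner observes neither $z$ nor $\Phi$.

The distribution $\mathcal U_d$ has $m=d$, $q=2$, $\mathcal I=1$ and $\tau=0$.

For a continuous example, let $x=\Psi(g)$, where $g\sim N(0,I_m)$ and $\Psi$ is $\Lambda$-Lipschitz. Quantize each coordinate of $g$ into $q$ equiprobable intervals and set $\Phi=\mathbb E[x\mid z]$. Then $\tau^2=O(\Lambda^2m/q)$. Jensen's inequality and the Gaussian Poincaré inequality allow $\mathcal I=\mathbb E\|\nabla\Psi\|_F^2$. For Gaussian inputs, this is the trace of the covariance.

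**Assumption 2 (Doubling).** The family $\Sigma$ is $K$-doubling.

**Assumption 3 (Loss).** The loss takes values in $[0,M]$ and is 1-Lipschitz in the prediction. The labels may depend on the inputs arbitrarily.

### 4.3 Generalization Bounds for KANs

The proof has two steps. Lemma 4.2 shows that a doubling defect tolerates a small amount of negativity on rectangles. Lemma 4.3 constructs a cheap signed coupling with this property.

A *signed coupling* of finite probability spaces $(\mathcal X,\alpha)$ and $(\mathcal Y,\beta)$ is a signed measure $w$ on $\mathcal X\times\mathcal Y$ with marginals $\alpha$ and $\beta$. Put

$$\phi_\theta(a,b)=\min(a,b)^{1-\theta}\max(a,b)^\theta .$$

We call $w$ *$(\eta,\theta)$-almost positive* if all sets $A,B$, with $a=\alpha(A)$ and $b=\beta(B)$, satisfy

$$-\eta\,\phi_\theta(a,b)\le w(A\times B)\le\min(a,b)+\eta\,\phi_\theta(a,b).\tag{1}$$

**Lemma 4.2.** There are $\theta\in(0,\frac14)$ and $C_1$, depending only on $K$, with the following property. For every $K$-doubling defect $S$, every $(\eta,\theta)$-almost positive $w$ and every function $u$ on the disjoint union of $\mathcal X$ and $\mathcal Y$,

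$$\int S(u(x),u(y))\,dw\ge-C_1\eta\int S(u(x),u(y))\,d(\alpha\otimes\beta).$$

**Lemma 4.3.** Under Assumption 1, let $z^1,\dots,z^n$ be i.i.d. from the latent law $\mu$. Let $\theta,\eta\in(0,\frac12]$ and

$$n\ge(mq)^{C_2\eta^{-1-2/\theta}},$$

where $C_2$ depends only on $\theta$. There are a sample-dependent signed coupling $w$ of the uniform law on $[n]$ with $\mu$, and an event $\mathcal E$, such that:

1. $\Pr(\mathcal E^c\mid z^i)\le\eta$ for every $i$;
2. $w$ is $(2\eta,\theta)$-almost positive on $\mathcal E$;
3. $\mathbb E\big[1_{\mathcal E}\int|\Phi(z^i)-\Phi(z)|^2\,dw(i,z)\big]\le9\eta\,\mathcal I$.

**Theorem 4.4 (Generalization from the Lipschitz Product).** Under Assumptions 1 and 2, there are $C,c>0$, depending only on $K$, such that for all $n\ge2$,

$$\mathcal G_n(\Pi)\le C\,\Pi\sqrt{\mathcal I}\left(\frac{\log(mq)}{\log n}\right)^{c}+2\Pi\tau .\tag{2}$$

**Corollary 4.5.** Under Assumptions 1–3, fix $\Pi,B>0$. With probability at least $1-\delta$, every scalar $F\in\mathcal H_\Pi$ with $|F(x)|\le B$ almost surely has expected and empirical risks satisfying

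$$R(F)-\hat R(F)\le4C\Pi\sqrt{\mathcal I}\left(\frac{\log(mq)}{\log n}\right)^{c}+8\Pi\tau+\frac{2B}{\sqrt n}+M\sqrt{\frac{\log(1/\delta)}{2n}} .$$

**Remark on Generalization Bounds.** For fixed $\Pi\sqrt{\mathcal I}/\varepsilon$, the first term of (2) is at most $\varepsilon$ after polynomially many samples in $mq$. The proof also allows different layers to use different $K$-doubling families, each contributing its own $\rho$ to the product.

## 5 Basis Families: Universality or Generalization

When Assumption 2 fails, the Lipschitz product imposes no restriction, after closure, beyond Lipschitz continuity.

**Theorem 5.1 (Classification).** For every basis family, with networks as in Definition 4.1, the following are equivalent.

1. The family is not doubling.
2. In all input and output dimensions, every 1-Lipschitz map on a compact set is a uniform limit of networks in $\mathcal H_1$.
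3. The absolute value on $\{-1,0,1\}$ is a limit of networks in $\mathcal H_1$.

In this case, under $\mathcal U_d$, we have $\mathcal G_n(1)\ge\frac12$ whenever $n\le\frac12e^{d/8}$.

Thus, at a fixed accuracy below $\frac12$, the sample complexity of uniform convergence for $\mathcal H_1$ under $\mathcal U_d$ is either polynomially bounded or at least exponential. The next result locates the usual families.

**Proposition 5.2.**

(a) A non-affine family is not doubling if it is affine with speed $\rho$ on some interval.

(b) A family is doubling if it is real analytic and periodic. It is also doubling if it is real analytic near a compact set $Z$ and $\operatorname{ess\,sup}_{t\notin Z}|\Sigma'(t)|<\rho$.

Part (a) covers ReLU, leaky ReLU, the absolute value and linear B-splines. Part (b) covers tanh, sigmoid, GELU, SiLU, finite Gaussian radial bases and finite Fourier bases.

Part (b) also covers any finite family of at least four consecutive cubic B-splines on a uniform grid. For unit spacing, at offset $s\in[-\frac12,\frac12]$ from a cell midpoint,

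$$|\Sigma'|^2\le\tfrac{13}{16}-\tfrac52s^2+5s^4,$$

with equality on cells covered by four splines. The maximal speed therefore occurs only at midpoints, where the family is polynomial.

**Remark on LipKANs.** A Lip layer can be treated as a separate layer with an identity weight matrix. Hence Theorem 4.4 covers LipKANs with a doubling family and tanh or sigmoid Lip layers.

A Lip layer does not always restrict the hypothesis space, however. The $K$-doubling property survives rescaling $\gamma\mapsto\lambda\gamma(\cdot/\lambda)$ and pointwise limits. Both $\tanh\circ\,\mathrm{ReLU}$ and softplus have ReLU as a rescaled limit, so both are universal. Softplus shows that analyticity alone is insufficient.

## 6 Lower Bounds

Neither the logarithmic rate nor the presence of a distributional assumption in Theorem 4.4 is an artifact of the proof. Say that $\mathcal H_\Pi$ *shatters* a finite set if every $\{\pm1\}$-valued function on it is a limit of networks in $\mathcal H_\Pi$.

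**Theorem 6.1.** Let $\Sigma=\tanh$. There is an absolute constant $C$ with the following properties.

(a) Let $d\ge2$. Any $n$ unit vectors whose pairwise inner products are at most $d^{-1/4}$ in absolute value are shattered with $\Pi=(2+\log n/\log d)^C$. Under $\mathcal U_d$, if $2n\le e^{\sqrt d/8}$, then

$$\mathcal G_n(1)\ge(2+\log n/\log d)^{-C}.$$

(b) For $d=4^N$, the class $\mathcal H_C$ shatters a set of $d^{(\log_2d)/4}$ unit vectors in $\mathbb R^d$. Under the uniform law on this set, $\mathcal G_n(1)\ge1/C$ whenever $n\le\frac12d^{(\log_2d)/4}$.

## 7 Conclusion

The effect of a bound on the Lipschitz product is decided by whether the chord defect is doubling. Non-doubling families approximate every Lipschitz map at the optimal product. Doubling families give this up, and in return they generalize at every width and depth on latent-variable inputs of bounded influence. Linear and cubic B-splines lie on opposite sides.

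# Supplementary Material

## A Auxiliary Lemmas

We use two classical results.

- **Analyticity** [Stein, 1970, Chapter III]. A symmetric Markov semigroup $\mathsf T_t$ extends to contractions $\mathsf T_s$ on $L^p$, $2\le p<\infty$, for complex $s$ with $|\arg s|<\pi/p$.
- **VC inequality** [Vershynin, 2018, Section 8.3]. A class of sets of VC dimension at most $D$ has expected uniform deviation $O(\sqrt{D/n})$. This applies to the sets $\{h>0\}$, where $h$ ranges over a vector space of dimension at most $D$.

For a 1-Lipschitz curve $\gamma$, let $\kappa$ be the measure on $\mathbb R^2$ with density $1-\langle\gamma'(s),\gamma'(t)\rangle\ge0$. Then $S(I)=\kappa(I\times I)$, so $S$ is monotone under inclusion. Write $v_I$ for the mean of $\gamma'$ on $I$.

**Lemma A.1.** Disjoint subintervals $I_j$ of $J$ satisfy

$$\sum_jS(I_j)/|I_j|\le S(J)/|J|.\tag{3}$$

Moreover, $S$ is doubling if and only if, for some $K_0\ge1$,

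$$S(a,c)\le K_0\big(S(a,b)+S(b,c)\big)\quad\text{for all }a,b,c.\tag{4}$$

If $S$ is $K$-doubling, one can take $K_0=K$.

*Proof.* For $I=[a,b]$ we have $S(I)/|I|=|I|-|\gamma(b)-\gamma(a)|^2/|I|$. Complete the $I_j$ to a partition of $J$ and apply Cauchy–Schwarz to obtain (3).

If $b$ is not between $a$ and $c$, then (4) follows from monotonicity. Otherwise, apply doubling to the longer of the two subintervals.

Conversely, assume (4). Let $I$ be obtained from $J$ by removing an end interval $I'$ with $|I'|\le|J|/(2K_0)$. By (3), $K_0S(I')\le S(J)/2$, so $S(J)\le2K_0S(I)$. Any subinterval of at least half the length is reached by $O(K_0)$ such removals. ∎

**Lemma A.2.** If $S$ is $K$-doubling, there is $\theta=\theta(K)\in(0,\frac14)$ such that all intervals $I\subset J$ satisfy

$$\kappa(I\times J)\le2\,S(I)^{2\theta}S(J)^{1-2\theta}.$$

*Proof.* We may assume $|I|>0$ and $S(J)>0$. Put

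$$\bar\kappa(I,J)=\frac{\kappa(I\times J)}{|I||J|}=1-\langle v_I,v_J\rangle .$$

The identity $2(1-\langle v,v'\rangle)=|v-v'|^2+(1-|v|^2)+(1-|v'|^2)$ shows that

$$\bar\kappa(I_1,I_3)\le2\bar\kappa(I_1,I_2)+2\bar\kappa(I_2,I_3).$$

Define the measure $\nu=\kappa(\,\cdot\times J)$. If $I_1\subset I_2\subset J$ and $|I_2|\le2|I_1|$, then

$$\bar\kappa(I_2,I_1)\le S(I_2)/|I_1|^2\le K\bar\kappa(I_1,I_1)\le4K\bar\kappa(I_1,J).$$

Hence $\bar\kappa(I_2,J)\le(8K+2)\bar\kappa(I_1,J)$. This gives $\nu(I_2)\le K_1\nu(I_1)$ with $K_1=16K+4$.

If instead $|I_2|=3|I_1|$, then $I_2\setminus I_1$ contains an interval of length at least $|I_2|/3$. Two doublings give $\nu(I_1)\le(1-K_1^{-2})\nu(I_2)$.

Choose the integer $r\ge0$ with $3^r|I|\le|J|<3^{r+1}|I|$. Then

$$\nu(I)\le(1-K_1^{-2})^rS(J),\qquad S(J)\le K^{2r+2}S(I).$$

Define $\theta$ by $K^{4\theta}=(1-K_1^{-2})^{-1}$, a number less than 2. The two inequalities give $\nu(I)/S(J)\le K^{-4\theta r}\le2(S(I)/S(J))^{2\theta}$. ∎

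On the latent product space $(\Omega,\mu)$, let $\mathsf E_j$ be the projection onto degree $j$ in the Hoeffding decomposition. The semigroup $\mathsf T_t=\sum_je^{-tj}\mathsf E_j$ resamples each coordinate at rate one, and is symmetric and Markov. The next argument follows the complex-analytic treatment of tail spaces by Mendel and Naor [2014] and Eskenazis and Ivanisvili [2020].

**Lemma A.3.** Let $p\ge2$ and $t,\eta\in(0,1]$. For some integer $1\le k\le C_pt^{-p}\log(2/\eta)$, there is a decomposition $\mathsf T_t=\mathsf Q+\mathsf R$ into self-adjoint operators, where

$$\mathsf Q=\mathsf E_0+\sum_{1\le j<k}a_j\mathsf E_j,\qquad|a_j|\le2,$$

and $\mathsf R$ has norm at most $\eta$ on $L^2$ and on $L^p$.

*Proof.* Put $\omega=\pi/(2p)$, $a=\pi\cot\omega$ and $r=(a+1)/\cos\omega$. The compact set

$$\mathcal D=\{e^{-s}:|\arg s|\le\omega\}\cup\{0,1\}$$

contains the disc of radius $e^{-a}$ about zero. By analyticity, $\sum_j\zeta^j\mathsf E_j$ is a contraction on $L^2$ and $L^p$ for every $\zeta\in\mathcal D$.

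Let $g$ be a polynomial divisible by $\zeta^k$, with $|g|\le1$ on $\mathcal D$. By the Schwarz lemma, $|g(e^{-s})|\le e^{-k}$ when $\operatorname{Re}s\ge a+1$. Thus $g(e^{-s})\exp(k(s/r)^p)$ has modulus at most one on the boundary of the sector $\{|s|\le r,\ |\arg s|\le\omega\}$. The maximum principle gives

$$|g(e^{-t})|\le\exp(-k(t/r)^p)\le\eta/2$$

for $k=\lceil(r/t)^p\log(2/\eta)\rceil$.

By the Hahn–Banach and Riesz theorems, there is a complex measure $\nu$ on $\mathcal D$, of total variation at most $\eta/2$, with $\int\zeta^jd\nu=e^{-tj}$ for all $j\ge k$. Set

$$\mathsf R=\operatorname{Re}\int\sum_{j\ge1}\zeta^j\mathsf E_j\,d\nu(\zeta).$$

The integrand has norm at most 2 on both spaces, so $\mathsf R$ has norm at most $\eta$. The operator $\mathsf Q=\mathsf T_t-\mathsf R$ has the required form. ∎

## B Proof of Main Results

### B.1 Proof of Lemma 4.1

(a) For any matrix $W$, the kernel $\|W\|_\sigma^2|\Delta v|^2-|W\Delta v|^2$ is a sum of squared increments. For any vector-valued $h$,

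$$\rho^2|\Delta h|^2-|\Delta\Sigma(h)|^2=\rho^2\sum_jS(h_j(x),h_j(x')).$$

Telescoping over the layers, with nonnegative weights, gives $\Pi(F)^2|\Delta x|^2-|\Delta F|^2\in\mathcal C(X)$. Now add $(\Pi^2-\Pi(F)^2)|\Delta x|^2$.

(b) By scaling, assume $\Pi=1$. Call a map *elementary* if it is an affine contraction or has the form $(t,y)\mapsto(\lambda\gamma(t/\lambda),y)$, where $\lambda>0$, $t\in\mathbb R$ and $y\in\mathbb R^j$.

Every elementary map is a locally uniform limit of networks in $\mathcal H_1$. Affine contractions are networks with $L=0$. For the second type, take a point $t_0$ where $\gamma'(t_0)$ exists and is nonzero, and put $e=\gamma'(t_0)/|\gamma'(t_0)|$. Use one hidden neuron $t/\lambda$ and, for each $i$, $N$ copies of the neuron $t_0+y_i/(\lambda\sqrt N)$. Output $\lambda\gamma(t/\lambda)$ and

$$\frac\lambda{\sqrt N}\sum_{\text{copies}}\Big\langle e,\gamma\Big(t_0+\frac{y_i}{\lambda\sqrt N}\Big)-\gamma(t_0)\Big\rangle .$$

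The two weight matrices have norms $1/\lambda$ and $\lambda/\rho$, so the product is one. The displayed output tends to $|\gamma'(t_0)|y_i$ as $N\to\infty$, and $|\gamma'(t_0)|$ can be taken arbitrarily close to one. Compositions of elementary maps are therefore also limits of $\mathcal H_1$.

We now use a lurking isometry argument, as in [Agler and McCarthy, 2002]. Write

$$|\Delta x|^2-|\Delta f|^2=|\Delta v|^2+\sum_j\lambda_j^2S(u_j(x),u_j(x')),\qquad\lambda_j>0 .$$

Put $U=(\lambda_ju_j)_j$ and $\Gamma=(\lambda_j\gamma(u_j))_j$. The identity becomes

$$|\Delta x|^2+|\Delta\Gamma|^2=|\Delta f|^2+|\Delta U|^2+|\Delta v|^2 .$$

Finite Euclidean configurations with equal distances have isometric affine hulls. Hence some affine contraction $V$ maps $(x,\Gamma(x))$ to $(f(x),U(x))$ for all $x\in X$. The map

$$H(x,y)=V\big(x,(\lambda_j\gamma(y_j/\lambda_j))_j\big)$$

satisfies $H(x,U(x))=(f(x),U(x))$. Its rescaling $H_N=N^{-1/2}H(\sqrt N\,\cdot)$ is a composition of elementary maps, even when extra coordinates are carried along.

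Map $x$ to $N$ blocks equal to $x/\sqrt N$ and one auxiliary block equal to zero. Apply $H_N$ successively to each of the $N$ blocks together with the auxiliary block. Output $N^{-1/2}$ times the sum of the $N$ resulting blocks.

Had the auxiliary block started at $U(x)/\sqrt N$, the output would be exactly $f(x)$. All steps are 1-Lipschitz, so the error is at most $|U(x)|/\sqrt N$, which tends to zero. ∎

### B.2 Proof of Lemma 4.2

Put $\mathcal S=\int S(u(x),u(y))\,d(\alpha\otimes\beta)$. Some value $c=u(y)$ satisfies $\int S(u,c)\,d\alpha\le\mathcal S$. By (4),

$$\int S(u,c)\,d(\alpha+\beta)\le(1+2K)\mathcal S.\tag{5}$$

Let $E_s=\{u>s\}$ for $s\ge c$, and $E_s=\{u\le s\}$ for $s<c$. Put $p(s)=(\alpha+\beta)(E_s)\le2$. Let $Z_{s,t}$ be the set of pairs $(x,y)$ for which both $s$ and $t$ lie in $[\min(u(x),u(y)),\max(u(x),u(y)))$. Then

$$\int S\,dw=\int w(Z_{s,t})\,d\kappa(s,t).$$

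We claim that $w(Z_{s,t})\ge-2\eta\phi_\theta(p(s),p(t))$. In the following products, sets are intersected with $\mathcal X$ or $\mathcal Y$ as appropriate.

- If $s,t$ lie on opposite sides of $c$, then $Z_{s,t}$ is the disjoint union of $E_s\times E_t$ and $E_t\times E_s$. Use the lower bound in (1).
- If they lie on the same side, with $s$ farther from $c$, then $Z_{s,t}$ is the disjoint union of $E_s\times E_t^c$ and $E_t^c\times E_s$. Write $w(E_s\times E_t^c)=\alpha(E_s)-w(E_s\times E_t)$, treat the other rectangle symmetrically, and use the upper bound in (1).

Since $\phi_\theta$ is increasing in both arguments, the claim follows.

The sets $I_j=\{p>2^{-j}\}$, $j\ge0$, are nested bounded intervals. Put $s_j=2^{-j}S(I_j)$. Decomposing according to the sizes of $p(s)$ and $p(t)$, and applying Lemma A.2, gives

$$\begin{aligned}\int\phi_\theta(p(s),p(t))\,d\kappa&\le4\sum_{i\le j}2^{-j}2^{\theta(j-i)}\kappa(I_i\times I_j)\\&\le8\sum_{i\le j}2^{-\theta(j-i)}s_i^{2\theta}s_j^{1-2\theta}\le\frac8{1-2^{-\theta}}\sum_js_j .\end{aligned}$$

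The last step is the weighted arithmetic–geometric mean inequality.

It remains to bound $\sum_js_j$. By monotonicity, it is at most $2\int_0^\infty S(\{p>\lambda\})\,d\lambda$. Split the interval $\{p>\lambda\}$ at $c$ and apply (4). For the right-hand parts, Fubini's theorem gives

$$\int_0^\infty S\big(\{p>\lambda\}\cap[c,\infty)\big)\,d\lambda=\int_{s,t\ge c}p(\max(s,t))\,d\kappa=\int_{u>c}S(u,c)\,d(\alpha+\beta).$$

The left-hand parts are analogous. By (5), $\sum_js_j\le2K(1+2K)\mathcal S$. ∎

### B.3 Proof of Lemma 4.3

**Construction.** Apply Lemma A.3 with $p=1/\theta$ and $t=\eta^2$. Then $k=O_\theta(\eta^{-1-2/\theta})$. Let $\mathcal V$ be the space of functions of degree less than $k$, and put $D=(mq)^k$. The reproducing kernel of $\mathcal V$ has diagonal

$$\sum_{J\subset[m],\,|J|<k}\ \prod_{j\in J}\Big(\frac1{\mu_j(z_j)}-1\Big)\le D .$$

Hence $\dim\mathcal V\le D$. By Cauchy–Schwarz, the kernel of $\mathsf Q$ with respect to $\mu$ is bounded by $2D$.

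For $B\subset\Omega$, put $h=\mathsf Q1_B$ and define

$$w(\{i\}\times B)=\frac1n\big(h(z^i)-P_nh+Ph\big).$$

Since $\mathsf Q1=1$ and $Ph=\mu(B)$, this is a signed coupling.

Put $\delta=(\eta/(8D))^{1/\theta}$. Let $\mathcal E$ be the event that

$$|P_n\{g>s\}-P\{g>s\}|\le\delta\quad\text{for all }g\in\mathcal V,\ s\in\mathbb R .$$

The space $\mathcal V$ contains the constants, so the VC inequality applies. Changing one sample point changes the supremum by at most $1/n$. Markov's inequality therefore gives $\Pr(\mathcal E^c\mid z^i)=O(\delta^{-1}\sqrt{D/n})$. For large enough $C_2$, this probability and $1/n$ are both at most $\eta$.

**Almost positivity.** We replace a subset of the sample by a bounded function on the population, in the spirit of the transference principle of Green and Tao [2008].

Work on $\mathcal E$. Fix $A\subset[n]$ and $B\subset\Omega$, of measures $a$ and $b$. The function $h=\mathsf Q1_B$ satisfies $\|h\|_\infty\le2Db$. Its empirical and population distribution functions differ by at most $\delta$. Matching quantiles gives a true coupling $\pi$ of $i$ and $z$ with

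$$\mathbb E_\pi|h(z^i)-h(z)|\le4Db\,\delta .$$

Let $g(z)=\pi(i\in A\mid z)$, so that $0\le g\le1$ and $Pg=a$. Then

$$\Big|\frac1n\sum_{i\in A}h(z^i)-P(gh)\Big|\le4Db\min(\delta,a),\qquad a|P_nh-Ph|\le4Db\,\delta a .$$

Consequently,

$$|w(A\times B)-P(gh)|\le8D\delta^\theta a^{1-\theta}b\le\eta\,\phi_\theta(a,b).$$

Now $P(gh)=P(g\,\mathsf T_t1_B)-P(g\,\mathsf R1_B)$. The first term lies in $[0,\min(a,b)]$, because $\mathsf T_t$ is symmetric and Markov. Hölder's inequality bounds the second in absolute value by $\eta a^{1-\theta}b^\theta$. By self-adjointness, it is also bounded by $\eta a^\theta b^{1-\theta}$, and hence by $\eta\phi_\theta(a,b)$. This proves (1) with $2\eta$ in place of $\eta$.

**Cost.** Translate so that $P\Phi=0$. The total influence equals $\sum_jj\|\mathsf E_j\Phi\|_2^2$. Using $(1-e^{-tj})^2\le tj$, we obtain

$$\|\Phi\|_2^2\le\mathcal I,\qquad\|\Phi-\mathsf Q\Phi\|_2\le(\sqrt t+\eta)\sqrt{\mathcal I}=2\eta\sqrt{\mathcal I}.$$

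Expanding the square, the cost of $w$ equals

$$\big(P|\Phi|^2-P_n|\Phi|^2\big)+2P_n\langle\Phi,\Phi-\mathsf Q\Phi\rangle+2\langle P_n\Phi,P_n\mathsf Q\Phi\rangle .$$

The first term has mean zero, so its expectation on $\mathcal E$ is at most $\mathbb E[1_{\mathcal E^c}P_n|\Phi|^2]\le\eta\mathcal I$. By Cauchy–Schwarz, the second has expected absolute value at most $4\eta\mathcal I$. Since $\Phi$ and $\mathsf Q\Phi$ are centered, the third has expected absolute value at most $4\mathcal I/n\le4\eta\mathcal I$. ∎

### B.4 Proofs of Theorem 4.4 and Corollary 4.5

Every $F\in\mathcal H_\Pi$ is $\Pi$-Lipschitz. Replacing $x$ by $\Phi(z)$ thus changes $\mathcal G_n(\Pi)$ by at most $2\Pi\tau$. Assume $x=\Phi(z)$, and translate so that $P\Phi=0$.

Let $Y=\sup_F|P_nF-PF|$. For a signed coupling $w'$, write $\operatorname{cost}(w')=\int|\Phi(z^i)-\Phi(z)|^2dw'$. The product coupling $w_0$ gives

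$$Y^2\le\Pi^2\operatorname{cost}(w_0)=\Pi^2\big(P_n|\Phi|^2+P|\Phi|^2\big).\tag{6}$$

Take $\theta$ from Lemma 4.2 and set

$$\eta=\Big(\frac{C_2\log(mq)}{\log n}\Big)^{\theta/(2+\theta)}.$$

If $\eta>\frac12$, then (6) already gives $\mathbb EY^2\le4\Pi^2\eta\mathcal I$. Otherwise, take $w$ and $\mathcal E$ from Lemma 4.3 and define

$$w_*=\frac{w+2C_1\eta\,w_0}{1+2C_1\eta}.$$

On $\mathcal E$, Lemma 4.2 shows that $w_*$ integrates $S(u(i),u(z))$ and $(u(i)-u(z))^2$ to nonnegative numbers, for every $u$ on the disjoint union of $[n]$ and $\Omega$. By Lemma 4.1(a), applied to $X=\Phi(\Omega)$,

$$\int(\Delta F)^2dw_*\le\Pi^2\operatorname{cost}(w_*).$$

The marginals of $w_*$ give $\int\Delta F\,dw_*=P_nF-PF=:b$. Take $u=F-b$ on the sample and $u=F$ on the population. Then

$$0\le\int(\Delta F-b)^2dw_*=\int(\Delta F)^2dw_*-b^2 .$$

Hence, on $\mathcal E$,

$$Y^2\le\Pi^2\big(\operatorname{cost}(w)+2C_1\eta\operatorname{cost}(w_0)\big).$$

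Using (6) on $\mathcal E^c$ gives $\mathbb EY^2\le(11+4C_1)\Pi^2\eta\mathcal I$. This proves (2) with $c=\theta/(4+2\theta)$.

For the corollary, desymmetrization bounds the Rademacher complexity of the centered functions $F-PF$ by $2\mathcal G_n(\Pi)$. Restoring their means adds at most $B/\sqrt n$. By symmetrization and contraction, the expected supremum of $R-\hat R$ is at most $4\mathcal G_n(\Pi)+2B/\sqrt n$. McDiarmid's inequality completes the proof. ∎

### B.5 Proof of Theorem 5.1

*(1) implies (2).* By Lemma A.1, there are triples $a,b,c$ with $S(a,c)>0$ and $(S(a,b)+S(b,c))/S(a,c)$ arbitrarily small.

Let $X$ be a finite net of the compact set, and fix two of its points. Let $u$ equal $a$ at the first, $c$ at the second and $b$ elsewhere. The kernels $S(u(x),u(x'))/S(a,c)$ converge to the indicator of this unordered pair. So the closure of $\mathcal C(X)$ is the whole nonnegative orthant.

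A convex set in finite dimension contains the interior of its closure. Thus $\mathcal C(X)$ contains every kernel that is strictly positive off the diagonal. If $f$ is 1-Lipschitz and $0<\varepsilon<1$, then Lemma 4.1(b) applies to $(1-\varepsilon)f$. All the maps are 1-Lipschitz, so refining the net gives uniform approximation.

*(2) implies (3)* is immediate.

*(3) implies (1).* If the family is $K$-doubling, every kernel in $\mathcal C(X)$ satisfies the three-point inequality (4) with constant $K$. By Lemma 4.1(a), so does $|\Delta x|^2-|\Delta f|^2$ for any limit $f$ of $\mathcal H_1$. For the absolute value, this kernel vanishes on $(-1,0)$ and $(0,1)$ but equals 4 on $(-1,1)$, a contradiction.

Finally, fix any sample from $\mathcal U_d$, and let $f(x)=\min(1,\min_i|x-x_i|)$. By Hoeffding's inequality,

$$\Pr(|x-x_i|<1)=\Pr(\langle x,x_i\rangle>\tfrac12)\le e^{-d/8}.$$

For $n\le\frac12e^{d/8}$, we get $Pf\ge\frac12$, while $P_nf=0$. By (2), $f$ is a limit of networks in $\mathcal H_1$. ∎

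### B.6 Proof of Proposition 5.2

(a) The defect vanishes on an interval. Doubling would force $S\equiv0$, which makes $\gamma$ an isometric embedding of the line and hence affine.

(b) *Short intervals.* Let $\gamma$ be analytic near a compact interval $Y$. Consider the finite-dimensional space of functions on $Y$ spanned by 1 and the coordinates of $\gamma'$. Its nonzero elements vanish only to finite order. By compactness, there are $r$ and $c>0$ such that $\sum_{j\le r}|g^{(j)}(s)|\ge c$ for all $s\in Y$ and all $g$ of norm one.

Let $I\subset J\subset Y$, with $|J|\le2|I|\le1$. The degree-$r$ Taylor polynomial $T$ of such a $g$, at a point of $I$, satisfies

$$\int_I|T|\ge c'|I|^{r+1},\qquad\int_J|g-T|\le C|I|^{r+2},\qquad\int_J|T|\le C\int_I|T| .$$

Thus $\int_J|g|\le C'\int_I|g|$ when $J$ is short enough, uniformly over the space.

Apply this to $g=1-\langle\gamma',e\rangle\ge0$, where $e$ is a unit vector with $\langle v_I,e\rangle=|v_I|$. We obtain

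$$\frac{S(J)}{|J|}\le2|J|(1-|v_J|)\le2\int_Jg\le2C'\int_Ig=2C'|I|(1-|v_I|)\le2C'\frac{S(I)}{|I|}.$$

In the periodic case, take $Y$ of length two periods. In the other case, finitely many intervals $Y$ contain all short intervals meeting $Z$. On intervals disjoint from $Z$, the defect is comparable to the squared length. So doubling holds whenever $|J|\le2\ell$, for some small $\ell>0$.

*Long intervals.* The defect is positive on every nondegenerate interval. Otherwise $\gamma$ would be a unit-speed line there, and analytic continuation would contradict periodicity or the speed bound outside $Z$. By compactness and periodicity, or compactness and the speed bound, $S$ is bounded below on intervals of length $\ell$. By (3), $S(I)\ge c|I|^2$ whenever $|I|\ge\ell$. Since $S(J)\le|J|^2$, doubling follows. ∎

### B.7 Proof of Theorem 6.1

For kernels with zero diagonal, write $M\succeq M'$ if $M-M'$ lies in the closure of $\mathcal C(X)$. Let $O(x,x')=1_{x\ne x'}$. Since

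$$\varepsilon^{-4}S(\varepsilon a,\varepsilon b)\to\tfrac23(a-b)(a^3-b^3)\quad\text{as }\varepsilon\to0,$$

we have $\Theta_u:=\Delta u\,\Delta(u^3)\succeq0$ for every $u$. The same holds for $\mathbb E\Theta_u$ when $u$ is random with finite fourth moments.

**A shattering criterion.** We claim that $\Lambda|\Delta x|^2\succeq O$ implies that $X$ is shattered with $\Pi^2=C_3\Lambda$, for an absolute constant $C_3$.

Fix labels $y_x\in\{\pm1\}$. Let the $\xi_x$ be independent, equal to 1 with probability $\frac34$ and to $-2$ otherwise. Then $c:=-\mathbb E\xi\,\mathbb E\xi^3=\frac5{16}$. For $u(x)=y_x\xi_x$,

$$\mathbb E\Theta_u=(2\mathbb E\xi^4+2c)\,O-c(\Delta y)^2 .$$

Hence $C_3\Lambda|\Delta x|^2-(\Delta y)^2\succeq O$ for a suitable $C_3$. The kernel $O$ consists of the squared distances of a regular simplex, so it is an interior point of the cone generated by squared increments. It follows that $C_3\Lambda|\Delta x|^2-(\Delta y)^2$ belongs to $\mathcal C(X)$ itself. Lemma 4.1(b) proves the claim.

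**(a)** Let $M$ be a Gram matrix of unit vectors, and let $(g_x)$ be centered Gaussian with covariance $M$. Take $h=H_1-\varepsilon H_3$, where the $H_j$ are the orthonormal Hermite polynomials. For $u(x)=h(g_x)$,

$$\mathbb E\Theta_u=2\langle h^3,H_1\rangle(1-M)-2\varepsilon\langle h^3,H_3\rangle(1-M^{\circ3}).$$

Here powers and subtraction from 1 are entrywise. At $\varepsilon=0$, the two inner products equal $3$ and $\sqrt6$. Fixing a small $\varepsilon>0$ gives

$$C_4(1-M)\succeq1-M^{\circ3}$$

for an absolute $C_4>0$. The matrix $M^{\circ3}$ is again a Gram matrix of unit vectors, so this can be iterated.

Start from the Gram matrix of $X$. Choose the least $r\ge0$ with $3^r\ge4\log(2n)/\log d$. The absolute off-diagonal row sums of $M^{\circ3^r}$ are at most $\frac12$. Thus $M^{\circ3^r}-\frac12I$ is a Gram matrix, whose squared distance kernel is $2(1-M^{\circ3^r})-O$. Therefore $C_4^r|\Delta x|^2\succeq O$, and the criterion gives the first assertion.

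For the second, draw two independent samples of size $n$ from $\mathcal U_d$. By Hoeffding's inequality, their union satisfies the inner product condition with probability at least $1-(2n)^2e^{-\sqrt d/2}\ge\frac34$. Label one sample $+1$ and the other $-1$. At the product $\Pi$ that shatters these $2n$ points, the two empirical means can differ by arbitrarily nearly 2. The triangle inequality gives $2\mathcal G_n(\Pi)\ge\frac32$. Divide by $\Pi$ and enlarge $C$.

**(b)** We use a chain of comparisons with summable losses, a strategy reminiscent of Lafforgue and de la Salle [2011].

*One comparison.* Let $\psi$ be a positive definite function on a finite vector space over $\mathbb F_2$. Suppose that $\psi(0)=1$ and $\sum_{h\ne0}|\psi(h)|^3\le\varepsilon^4$, where $0<\varepsilon<1$. Identify a function with its kernel evaluated at $h+h'$. We claim that

$$\frac{1+\varepsilon}{(1-\varepsilon)^2}(1-\psi)\succeq1-\delta_0.\tag{7}$$

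Put $u=\psi-(1-\varepsilon)\delta_0$ and $\hat u(\chi)=\sum_hu(h)\chi(h)$. Then $\hat u=\hat\psi-(1-\varepsilon)$ and $|\widehat{u^3}-\varepsilon^3|\le\varepsilon^4$. Since $\hat\psi\ge0$,

$$\hat u\,\widehat{u^3}\le\varepsilon^3\big((1+\varepsilon)\hat\psi-(1-\varepsilon)^2\big).$$

By Parseval's identity, the sum of $\Theta$ over all translates of $u$ equals $\mathbb E_\chi[\hat u\,\widehat{u^3}\,(\Delta\chi)^2]$. Increasing the coefficients of the squares $(\Delta\chi)^2$ preserves membership in the closed cone. Fourier inversion gives (7).

*The point set.* Let $B$ range over the $2^{N^2}$ bilinear forms on $\mathbb F_2^N\times\mathbb F_2^N$. Define

$$\psi_{k,l}(B)=\Pr\big(B|_{U\times V}=0\big),$$

where $U,V$ are independent uniform subspaces of dimensions $k,l$.

The function $\psi_{1,1}$ is a convex combination of the at most $4^N$ characters $B\mapsto(-1)^{B(a,b)}$, and it is less than one at every $B\ne0$. Hence there are distinct unit vectors $x_B\in\mathbb R^{4^N}$ with $\langle x_B,x_{B'}\rangle=\psi_{1,1}(B+B')$.

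*The chain.* Fix subspaces $U,V$ of dimensions $k+1$ and $l\le k+1$, where $k\ge1$. For a form $h$ on $U\times V$, let $\psi(h)$ be the probability that $h$ vanishes on $U'\times V$ for a uniform hyperplane $U'\subset U$.

This function is positive definite, being an average of indicators of subspaces. For $h\ne0$, it equals $1/(2^{k+1}-1)$ if $h$ has rank one, and zero otherwise. There are $(2^{k+1}-1)(2^l-1)$ forms of rank one, so

$$\sum_{h\ne0}\psi(h)^3=\frac{2^l-1}{(2^{k+1}-1)^2}\le2^{-k}.$$

Apply (7), pull it back under restriction to $U\times V$, and average over $U,V$. This gives

$$c_k(1-\psi_{k,l})\succeq1-\psi_{k+1,l},\qquad c_k=\frac{1+2^{-k/4}}{(1-2^{-k/4})^2}.$$

The same holds with the two indices exchanged. Increase them alternately from $(1,1)$ to $(N,N)$. Since $1-\psi_{N,N}=O$ and $\prod_{k\ge1}c_k^2<\infty$, we obtain $\Lambda|\Delta x|^2\succeq O$ with an absolute $\Lambda$. The criterion shows that these $2^{N^2}=d^{(\log_2d)/4}$ points are shattered at an absolute product $C$.

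Finally, label the sampled points $-1$ and the others $+1$. If at most half of the points are sampled, the deviation is at least one. Hence $\mathcal G_n(C)\ge1$. ∎

## C Limitations and Future Work

Theorem 4.4 gives polynomial sample complexity only at fixed accuracy, and its exponent depends on the doubling constant. We have not optimized this exponent. Bounds of order $n^{-1/2}$ remain better when their additional norm factors are small. The lower bounds concern uniform convergence, and do not apply to every learning algorithm. The distribution-free capacity of tanh networks at a large fixed Lipschitz product also remains open: Theorem 6.1 gives $d^{\Omega(\log d)}$ shattered unit vectors, while Lipschitz continuity gives only the upper bound $e^{O(d)}$.
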